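# Stochastic Probing with State-Dependent Costs Is PSPACE-Hard to Approximate, Even for Linear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how hard it is to make good use of the probing order in stochastic probing with state-dependent costs and rejections. Each item has an independent random state that determines its value and its cost. A policy probes the items in any order, accepts or rejects each one on the spot, and must respect a single budget. We prove that the optimal expected utility is PSPACE-hard to approximate within some absolute constant, even if the utility is linear and every item has at most four states. Choosing a near-optimal fixed order is NP-hard. In contrast, linear instances have approximation schemes when the order is given, or when the budget may be exceeded by an $\varepsilon$ fraction. The proof shows that one exact budget can simulate the sequential selection of an increasing subsequence.

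## 1. Introduction

In this paper, we study the probing order in the model of Tang (2019). There, a policy chooses an item, observes its state, and then keeps or discards it for good. The state determines both the contribution and the cost of the item, and the kept items must fit in a budget $B$. Tang gives a $(1-1/e)/16$-approximation for monotone lattice-submodular utilities. That algorithm never uses its right to choose the order, so it also works online. Can an efficient policy use this right nearly optimally?

To isolate the question, we take the utility to be linear. This removes the hardness that comes from submodularity (Feige 1998), and the problem then has an FPTAS for every known order. We show that the choice of order is nevertheless intractable.

- The optimum is PSPACE-hard to approximate within some constant (Theorem 1). Unless PSPACE equals the polynomial hierarchy, near-optimal policies do not even have polynomial-size circuits (Corollary 1).
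- Finding a near-optimal fixed order is NP-hard (Theorem 2).
- Unconditionally, a policy may need to revise its order a linear number of times to exceed 99% of the optimum (Theorem 3).
- If all costs are at most $\gamma B$, the best polynomial-time ratio is $1-\Theta(\gamma)$, unless PSPACE $=$ BPP (Theorem 4).

*Related works.* The linear case is the Bayesian online selection problem with a knapsack constraint of Li and Yuan (2013), which is the closest earlier work. Building on the block-adaptive policies of Bhalgat et al. (2011), they compute a $(1+\varepsilon)$-approximate policy that uses budget $(1+\varepsilon)B$. Our results show that this extra budget cannot be removed. With the exact budget, constant ratios follow from knapsack prophet inequalities (Jiang et al. 2022).

To our knowledge, an approximation scheme had not been ruled out before. Dean et al. (2008) prove PSPACE-hardness for exact optimization in variants of stochastic knapsack without rejections. When only one item may be accepted, finding the best order is NP-hard (Agrawal et al. 2020), but approximation schemes exist (Fu et al. 2018, Segev and Singla 2021). Barak and Talgam-Cohen (2026) study limited adaptivity for stochastic knapsack without rejections.

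PSPACE-hardness of approximation is known for online selection under matching constraints (Papadimitriou et al. 2021) and graphic matroids (DeHaan and Pashkovich 2024). In those problems a graph is available to encode a formula, whereas our only constraint is one inequality. From Papadimitriou et al. we take the source problem, and the idea of recording a truth value by which of two resources is used up. Our intermediate problem is a free-order version of the increasing subsequence problem of Samuels and Steele (1981). A different link between that problem and selection under a sum constraint, for i.i.d. uniform variables, goes back to Coffman et al. (1987).

## 2. Preliminaries and Problem Formulation

**Items and States.** There are $I$ items with independent states in $[S]$ and known distributions. In state $s$, item $i$ has an integer cost $c_i(s)\ge 0$ and a rational value $v_i(s)\ge0$. Numbers are written in binary. The utility is the total value of the accepted items, and we call such instances *linear*. All instances that we construct satisfy the following condition.

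**Assumption 1.** *For every item $i$, both $c_i(s)$ and $v_i(s)$ are nondecreasing in $s$.*

Under this condition the utility is monotone and lattice submodular, and the costs are as required by Tang (2019).

**Policies and Problem Formulation.** A policy repeatedly probes a new item and irrevocably accepts or rejects it. It is *feasible* if the accepted cost never exceeds $B$. Since rejection is free, we assume that it probes every item. Let $\mathrm{OPT}$ be the largest expected utility of a feasible policy. Let $\mathrm{OPT}(\sigma)$ be the same quantity for policies that probe in a fixed order $\sigma$. Both are attained by deterministic policies. To *$\alpha$-approximate* a quantity $Q$ is to compute a number in $[\alpha Q,Q]$.

**Stochastic Satisfiability.** Let $\psi$ be a formula with one to three distinct literals per clause. Its variables are set in a given order. A *chosen* variable is set by a player who sees the earlier values, and a *random* variable is set by a fair coin. Let $\mathrm{SAT}(\psi)$ be the largest expected number of satisfied clauses. We use Lemma 3.1 of Papadimitriou et al. (2021), which builds on Condon et al. (1997).

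**Fact 1.** *There are constants $d\in\mathbb N$ and $\alpha\in(0,1)$ such that $\alpha$-approximating $\mathrm{SAT}(\psi)$ is PSPACE-hard, even if no random variable is negated and every variable occurs in at most $d$ clauses.*

We may take $\alpha$ rational. Let $K$ be the number of clauses. After deleting unused variables, there are $N_c$ chosen and $N_r$ random variables, with $N_c+N_r\le 3K$. Random play shows that $\mathrm{SAT}(\psi)\ge K/2$.

**The Ladder Game.** A ladder game has $n$ items. Item $u$ has a reward $r_u\in(0,1]$ and an independent random *position* $X_u\in[m]$. The player starts at *height* $T=0$ and probes the items in an adaptive order. On seeing $X_u>T$, the player may *take* $u$, which earns $r_u$ and raises the height to $X_u$. An item that is not taken when probed is lost. Let $L$ be the optimal expected reward, let $L(\sigma)$ be the optimum for a fixed order $\sigma$, and let $R=\sum_u r_u$.

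## 3. Reduction Design

The reduction has two phases. The first turns a formula into a ladder game, and the second turns any ladder game into a probing instance.

In the first phase, we fix a small rational constant $\delta<1/2$. Let $\Lambda$ contain both literals of each chosen variable and the positive literal of each random variable. We create one *slot* for each variable, in the order in which the variables are set. These are followed by one slot for each clause, and then one for each literal in $\Lambda$. There are $M\le 10K$ slots. Slot $t$ is placed at position $2t-1$, and $m=2M$. An item *lands* on a slot if its position is that of the slot. The items are as follows.

| Item | Created for | Position | Reward |
|---|---|---|---|
| spacer | each even position | that position | $1$ |
| blocker | each $\ell\in\Lambda$ | slot of $\ell$ with probability $\delta$, otherwise slot of its variable | $1$ |
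| token | each clause $C$ and $\ell\in C$ | slot of $\ell$ with probability $\delta^2$, otherwise slot of $C$ | $1$ |
| dummy token | each $\ell\in\Lambda$, until $\ell$ has $d$ tokens in all | slot of $\ell$ with probability $\delta^2$, otherwise position $2$ | $1$ |
| coin | each random variable | its slot with probability $1/2$, otherwise position $2$ | $1$ |
| backup | each variable | its slot | $1-\frac{\delta}{1-\delta}$ |
| backup | each clause | its slot | $1-\frac{\delta^2}{1-\delta^2}$ |

The number of items satisfies $K\le n\le(23+6d)K\le 29dK$. We call variable and clause slots *home slots*. We call blockers and tokens, including dummies, *shared items*. For a shared item $u$, let $p_u\in\{\delta,\delta^2\}$ be the probability that it lands on its literal slot.

The backup rewards make a shared item worth $p_u$ whether it is probed at home or saved for its literal slot. The player therefore only has to avoid collisions at literal slots. Spending a blocker at home declares its literal false. A clause slot then prevents a possible collision with a blocker exactly when it spends the token of a true literal.

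In the second phase, we are given a ladder game and a parameter $\zeta\in(0,1)$. Put $\kappa_t=(n+1)^t$ and $B=\kappa_{m+1}$. Item $u$ receives two states for each position $t$ in its support.

| State | Probability | Cost | Value |
|---|---|---|---|
| light | $(1-\zeta)\Pr[X_u=t]$ | $\kappa_t$ | $r_u$ |
| heavy | $\zeta\Pr[X_u=t]$ | $B+1-\kappa_t$ | $r_u/\zeta$ |

Light states cost at most $B/2$, and heavy states cost more than $B/2$. Numbering the states by cost therefore gives Assumption 1. The items of the first phase have at most two positions, so they receive at most four states.

Our main theorem is the following.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that $(1-\varepsilon_0)$-approximating $\mathrm{OPT}$ is PSPACE-hard. This holds for linear instances that satisfy Assumption 1 and have at most four states per item.*

The proof rests on four lemmas. The first concerns the second phase and applies to every ladder game.

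**Lemma 1.** *We have $|\mathrm{OPT}-R-L|\le 2\zeta n^2$. For every order $\sigma$, we also have $|\mathrm{OPT}(\sigma)-R-L(\sigma)|\le 2\zeta n^2$.*

*Proof.* Generate the state of $u$ from $X_u$ and an independent flag, which is heavy with probability $\zeta$. Suppose that only light states have been accepted, and let $T$ be their largest position, with $T=0$ if there are none. The cost spent is $0$ if $T=0$, and lies in $[\kappa_T,n\kappa_T]$ otherwise. Since $n\kappa_T<\kappa_{T+1}$, in this situation

$$\text{every light state fits, and a heavy state at position } t \text{ fits if and only if } t>T. \tag{1}$$

For the upper bound, fix a feasible deterministic policy. Its *light run* is its run on the same positions with all flags light. Let $u_j$ be the $j$-th item probed in that run, and let $T_j$ be the largest position accepted before it. Taking the accepted items with $X_{u_j}>T_j$ is a ladder strategy. Let $g_j$ be the reward of this strategy at step $j$.

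Condition on all positions. The actual run follows the light run until its first heavy flag. If the first $j-1$ flags are light, then by (1) the expected value accepted at step $j$ is at most

$$(1-\zeta)\Big(g_j+r_{u_j}\mathbf 1[X_{u_j}\le T_j]\Big)+\zeta\cdot\frac{r_{u_j}}{\zeta}\,\mathbf 1[X_{u_j}>T_j]. \tag{2}$$

This expression lies between $(1-\zeta)(g_j+r_{u_j})$ and $g_j+r_{u_j}$. Hence the steps up to and including the first heavy flag contribute at most $R+\mathbb E\sum_j g_j$. A heavy flag occurs with probability at most $\zeta n$. After it, every unprobed item still has expected value at most $2$. The policy therefore earns at most

$$R+\mathbb E\sum_j g_j+2\zeta n^2\le R+L+2\zeta n^2. \tag{3}$$

For the lower bound, follow an optimal ladder strategy while the flags are light. Accept the items that it takes, and also every item whose position is at most the current height. At the first heavy flag, accept the item if it fits, and reject everything afterwards.

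By (1), this policy is feasible. If the earlier flags are light, it earns exactly (2) in expectation at step $j$. Its expected utility is thus at least $(1-\zeta)^n(R+L)\ge R+L-2\zeta n^2$, because $R,L\le n$.

Both transformations preserve a fixed order, which proves the second claim. $\square$

We next show that the spacers force the player to visit the slots in order. In the *sweep game*, the spacers are absent and the player starts at slot $1$. At slot $t$, the player may probe any unprobed item or move on. An item may be taken only if it lands on slot $t$, and taking it moves the player to slot $t+1$.

Let $W(t,U)$ be the optimal value at slot $t$ with unprobed set $U$, where $W(M+1,U)=0$. This value is nonincreasing in $t$ and nondecreasing in $U$. Let $W$ be the value at the start.

**Lemma 2.** *$L=M+W$.*

*Proof.* Playing the sweep game and taking the spacer after each slot gives $L\ge M+W$.

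For the converse, let $e(T)$ count the even positions above $T$. Let $t(T)$ be the first slot above $T$, or $M+1$ if there is none. With $U$ the set of unprobed items other than spacers, define the potential $\Psi=e(T)+W(t(T),U)$.

Write $t=t(T)$ and consider a probe of $u$. If $u$ is taken on slot $t$, the reward plus the new potential is at most
$$e(T)+r_u+W(t+1,U\setminus\{u\}).$$
In every other case it is at most
$$e(T)+W(t,U\setminus\{u\}).$$
This is clear if $u$ is rejected. If $u$ is taken elsewhere, then $(T,X_u]$ contains an even position, so $e$ drops by at least $1\ge r_u$.

Apart from the term $e(T)$, these two bounds are the payoffs of a legal probe in the sweep game. For a spacer, only the second case occurs and $U\setminus\{u\}=U$. In both situations, the expected reward plus new potential is at most $\Psi$. As $\Psi\ge0$ and initially $\Psi=M+W$, the lemma follows. $\square$

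Call a sweep strategy *tidy* if it obeys the following rules.

1. It probes only items that can land on the current slot, and it takes the first one that does.
2. At a home slot, it first probes the coin, if there is one. Unless a coin lands, it then probes at least one shared item. If nothing lands, it finishes with the backup.
3. At a literal slot, it probes the remaining shared items of that literal until one lands or none is left.

**Lemma 3.** *Some optimal sweep strategy is tidy.*

*Proof.* We treat the slots in order. By monotonicity in $U$, there is no benefit in probing an item that cannot land on the current slot. If an item of reward $1$ lands, taking it is optimal, because $W(t,U)\le 1+W(t+1,U)$. An item that can land on a literal slot is useless after that slot, which gives rule 3.

Now let $t$ be a home slot. By rule 1 for the earlier slots, all items that can land on it are unprobed. Its backup has reward $\beta=1-p/(1-p)>0$, where $p=p_u$ for each of its shared items $u$. The backup is useless later. An optimal plan is therefore a sequence of items of reward $1$, probed until one lands, followed by the backup.

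For a shared item $u$ of this slot,
$$W(t+1,U)\le W(t+1,U\setminus\{u\})+p.$$
Indeed, a player without $u$ can simulate it, and loses a reward only if the simulated item lands on its literal slot. Suppose that the sequence omits $u$, and insert $u$ just before the backup. Whenever that point is reached, this gains $(1-p)(1-\beta)=p$ in expectation and loses at most $p$ later. So we may assume that no shared item of the slot is omitted.

Finally, put the coin at the front of the sequence, if the slot has one. For every realization, the reward at this slot does not decrease and the set of probed shared items does not grow. The coin is useless later, so the plan remains optimal. $\square$

A tidy strategy defines a truth assignment. A random variable is true if its coin lands on its slot. For a chosen variable, the literal whose blocker is probed first is false. Let $Y$ be the number of clause slots at which the first token probed belongs to a true literal. Define
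$$A=\sum_{\text{backups } u}r_u+\sum_{\text{shared } u}p_u+\frac{N_r\,\delta}{2(1-\delta)}-\delta^3 d\Big(N_c+\frac{N_r}{2}\Big).$$

**Lemma 4.** *The expected reward of every tidy strategy is within $8d^2\delta^4K$ of $A+\delta^3\,\mathbb E[Y]$. The maximum of $\mathbb E[Y]$ over tidy strategies is $\mathrm{SAT}(\psi)$.*

*Proof.* A shared item *survives* if it is not probed at a home slot. Conditioned on the set of survivors, their positions are independent and have their original distributions. Let $Z_\ell$ be the number of survivors that land on the slot of $\ell$.

A home slot earns its backup reward, plus $p/(1-p)$ if a probed item of reward $1$ lands on it. So each probe of a shared item $u$ at home adds $p_u$ in expectation, and each coin adds $\delta/(2(1-\delta))$. The slot of $\ell$ earns $\min\{Z_\ell,1\}=Z_\ell-(Z_\ell-1)^+$, and each survivor $u$ adds $p_u$ to the expectation of $\sum_\ell Z_\ell$. The expected reward is therefore exactly

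$$A+\delta^3d\Big(N_c+\frac{N_r}{2}\Big)-\mathbb E\sum_{\ell}(Z_\ell-1)^+. \tag{4}$$

Condition on the survivors, and suppose that $j\le d$ tokens of $\ell$ survive. If the blocker of $\ell$ survives too, then
$$j\delta^3-\tfrac12d^2\delta^5\le\delta\big(1-(1-\delta^2)^j\big)\le\mathbb E(Z_\ell-1)^+\le\mathbb E\binom{Z_\ell}{2}\le j\delta^3+\tfrac12d^2\delta^4 .$$
Otherwise, $0\le\mathbb E(Z_\ell-1)^+\le\frac12d^2\delta^4$. Let $P$ count the pairs formed by a surviving blocker and a surviving token of the same literal. Since $|\Lambda|\le6K$,

$$\Big|\,\mathbb E\sum_\ell(Z_\ell-1)^+-\delta^3\,\mathbb E[P]\,\Big|\le3d^2\delta^4K. \tag{5}$$

Let $P_0$ be the number of such pairs if only the first shared item probed at each home slot is removed. The remaining blockers are then those of the true literals in $\Lambda$, and each of these literals starts with $d$ tokens. A clause slot destroys one pair exactly when its first token belongs to a true literal. Thus

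$$\mathbb E[P_0]=d\Big(N_c+\frac{N_r}{2}\Big)-\mathbb E[Y]. \tag{6}$$

At a variable slot, a second blocker is probed with probability at most $\delta$, and this destroys at most $d$ pairs. At a clause slot, further tokens are probed with probability at most $\delta^2$, and they destroy at most two pairs. Hence

$$0\le\mathbb E[P_0-P]\le3d\delta K+2\delta^2K\le5d\delta K. \tag{7}$$

Equations (4)–(7) give the first claim.

The variables are set in the prescribed order, and each coin is fair and independent of everything seen before it. Since $Y$ is at most the number of satisfied clauses, $\mathbb E[Y]\le\mathrm{SAT}(\psi)$. Equality holds for the strategy that sets the variables optimally and starts each satisfied clause with the token of a true literal. $\square$

**Proof of Theorem 1.** Let $\psi$ be as in Fact 1, and set
$$\delta=\frac{1-\alpha}{80d^2},\qquad \zeta=\frac{\delta^4K}{n^2},\qquad \varepsilon_0=\frac{(1-\alpha)\delta^3}{464d}.$$
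The costs have $O(n\log n)$ bits, so the instance and the number $D=R+M+A$ can be computed in polynomial time. Lemmas 1–4 give

$$\big|\mathrm{OPT}-D-\delta^3\,\mathrm{SAT}(\psi)\big|\le10d^2\delta^4K. \tag{8}$$

Every item has expected value at most $2$, so $\mathrm{OPT}\le2n\le58dK$. If $V$ is a $(1-\varepsilon_0)$-approximation of $\mathrm{OPT}$, then
$$\Big|\frac{V-D}{\delta^3}-\mathrm{SAT}(\psi)\Big|\le\Big(10d^2\delta+\frac{58d\,\varepsilon_0}{\delta^3}\Big)K=\frac{(1-\alpha)K}{4}.$$
As $\mathrm{SAT}(\psi)\ge K/2$, the number $(V-D)/\delta^3-(1-\alpha)K/4$ is an $\alpha$-approximation of $\mathrm{SAT}(\psi)$. $\square$

The hardness passes from values to policies. The second part below shows that even unlimited preprocessing does not help.

**Corollary 1.** *Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no randomized polynomial-time policy earns $(1-\varepsilon_0/2)\mathrm{OPT}$ on all these instances. Unless $\mathrm{PSPACE}=\mathrm{PH}$, they do not all have such policies computed by polynomial-size circuits.*

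*Proof.* In our instances $\mathrm{OPT}\ge1$, and every run earns at most $n/\zeta=O(n^2)$. Polynomially many simulations therefore estimate the value of a policy within $\varepsilon_0/4$, with high probability. For a policy as in the statement, the estimate minus $\varepsilon_0/4$ is a $(1-\varepsilon_0)$-approximation of $\mathrm{OPT}$. This proves the first claim.

For the second, interpret every circuit of the allowed size as a policy, overriding illegal moves. By guessing a circuit and sampling, we can distinguish "some circuit earns at least $x$" from "all circuits earn less than $x-\varepsilon_0/4$". This promise problem is in MA, so a $\Sigma_2^p$ oracle solves it. Query all multiples $x$ of $\varepsilon_0/4$ up to $2n$. The largest accepted $x$, minus $\varepsilon_0/4$, is a $(1-\varepsilon_0)$-approximation of $\mathrm{OPT}$. $\square$

## 4. Extension to Fixed and Rarely Revised Orders

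We first record that the online problem is easy when the arrival order is known. The method is the standard rounding of monotone dynamic programs (Halman et al. 2014), and we include it for comparison.

**Proposition 1.** *Given a linear instance and an order $\sigma$, one can compute a number $V\ge(1-\varepsilon)\mathrm{OPT}(\sigma)$ and a feasible policy with order $\sigma$ that earns at least $V$. The running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Number the items by $\sigma$, and write $v_j,c_j$ for the random value and cost of item $j$. The optimal value from item $j$ onwards, with remaining budget $b$, satisfies $V_{I+1}=0$ and
$$V_j(b)=\mathbb E\max\{V_{j+1}(b),\ v_j+V_{j+1}(b-c_j)\},$$
where the second option requires $c_j\le b$.

Let $\mu=\max_j\mathbb E\big[v_j\mathbf 1[c_j\le B]\big]$, which we may assume positive. Then $\mu\le\mathrm{OPT}(\sigma)$ and $V_j\le I\mu$ on $[0,B]$. Run the recursion, rounding down to a multiple of $\varepsilon\mu/I$ after each step. Every rounded function is nondecreasing and takes at most $I^2/\varepsilon+1$ values. It can thus be stored by its breakpoints and computed from the previous function in polynomial time.

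Let $V$ be the rounded value at $j=1$ and $b=B$. The total rounding loss is at most $\varepsilon\mu$. By backward induction, the policy that picks the maximizing option in the rounded recursion earns at least $V$. $\square$

So an order can be evaluated efficiently. Finding a good one is hard.

**Theorem 2.** *There is an absolute constant $\varepsilon_1>0$ such that, for the class of instances in Theorem 1, it is NP-hard to find an order $\sigma$ with $\mathrm{OPT}(\sigma)\ge(1-\varepsilon_1)\max_\tau\mathrm{OPT}(\tau)$.*

*Proof.* For some $\alpha<1$, it is NP-hard to $\alpha$-approximate MAX-3SAT when every variable occurs in five clauses (Feige 1998). Apply the reduction to such a formula, with this $\alpha$, with $d=5$, and with all variables chosen.

Fix an optimal assignment. Consider the tidy strategy that probes exactly one shared item at each home slot. At a variable slot this is the blocker of the false literal. At a clause slot it is a fixed token, belonging to a true literal if possible. Then $Y=\mathrm{SAT}(\psi)$, and the survivors are known in advance.

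This strategy can follow a fixed order. For each slot in turn, list the items that it may probe there, followed by the next spacer. Items listed for a slot that is already filled are rejected. By Lemmas 1 and 4, this order has value at least $D+\delta^3\mathrm{SAT}(\psi)-10d^2\delta^4K$.

Since $\max_\tau\mathrm{OPT}(\tau)\le\mathrm{OPT}$, inequality (8) holds with $\max_\tau\mathrm{OPT}(\tau)$ in place of $\mathrm{OPT}$. As in the proof of Theorem 1, this maximum is NP-hard to $(1-2\varepsilon_1)$-approximate for some $\varepsilon_1>0$. Applying Proposition 1 to an order as in the statement would give such an approximation. $\square$

We now allow the order to change. A policy has *at most $q$ revisions* if it always probes the head of a list of the unprobed items, and reorders that list at most $q$ times. It may choose those times adaptively, and its acceptance decisions are unrestricted.

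**Theorem 3.** *For every $k$, there is a linear instance with $4k$ items, satisfying Assumption 1 and having at most four states per item, on which every policy with at most $k/4$ revisions earns at most $0.99\,\mathrm{OPT}$.*

*Proof.* Consider a ladder game with four items of reward $1$. Item $y$ is at position $1$ and item $z$ is at position $3$. Item $a$ is uniform on $\{1,2\}$. Item $w$ is at position $2$ with probability $2/3$, and at position $4$ otherwise.

Suppose that only $w$ and $z$ remain. At height at most $1$, probing $w$ first earns $5/3$ and probing $z$ first earns $4/3$. At height $2$, these values are $1$ and $4/3$. After taking $y$, the best totals from probing $a$, $w$ or $z$ next are therefore
$$1+\tfrac12\big(1+\tfrac43\big)+\tfrac12\cdot\tfrac53=3,\qquad 1+\tfrac23\cdot2+\tfrac13\cdot\tfrac32=\tfrac{17}6,\qquad 1+\tfrac43=\tfrac73.$$
Opening with $a$, $w$ or $z$ earns at most $8/3$, $5/2$ or $13/6$, respectively. Opening with $y$ and rejecting it earns at most $5/2$.

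So the optimum is $3$. Every optimal strategy takes $y$ first and probes $a$ second. Its third probe is $z$ if $X_a=2$, and $w$ otherwise. It also takes an item at or after the third probe. Values of deterministic strategies are multiples of $1/6$, so every other deterministic strategy loses at least $1/6$.

Stack $k$ independent copies on consecutive ranges of positions. Then $R=4k$ and $L\ge3k$. Apply the second phase of the reduction with $\zeta=k/(1000n^2)$. It suffices to consider a deterministic policy with at most $k/4$ revisions. Its light run gives a ladder strategy with at most $k/4$ revisions.

Once the positions outside a copy are fixed, this strategy induces a deterministic strategy on that copy. Call the copy *good* if the induced strategy is optimal. In a good copy, the list held when $y$ is probed does not depend on $X_a$. With probability $1/2$, it therefore has $w$ and $z$ in the wrong relative order, and a revision must occur before the third probe of the copy.

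That revision lies between the first and last items taken from the copy. These time intervals are disjoint for different copies, since taken positions increase. So the expected number of good copies is at most $k/2$, and the ladder strategy earns at most $3k-k/12$.

By (3), the policy earns at most $(7-\frac1{12}+0.002)k$. By Lemma 1, $\mathrm{OPT}\ge(7-0.002)k$. The ratio is below $0.99$. $\square$

## 5. Extension to Small Costs

The heavy states above use almost the whole budget. We now show that the hardness persists without such states, and determine its order of magnitude.

**Theorem 4.** *Fix $\gamma\in(0,1]$, and consider linear instances in which every cost is at most $\gamma$ times the budget. For every fixed $\varepsilon>0$, a feasible policy earning $(1-\gamma-\varepsilon)\mathrm{OPT}$ can be found in polynomial time. For an absolute constant $\varepsilon_2>0$, it is PSPACE-hard to $(1-\varepsilon_2\gamma)$-approximate $\mathrm{OPT}$.*

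*Proof.* Let $\eta=\varepsilon/2$. Theorem 1.8 of Li and Yuan (2013) gives, in polynomial time, a policy that exceeds a stated budget by a factor of at most $1+\eta$ and earns a $1/(1+\eta)$ fraction of the optimum for that budget. Apply it with budget $(1-\eta)B$. The resulting policy is feasible for $B$.

It remains to compare the optima for the two budgets. Choose a uniformly random arc of length $\eta B$ on a circle of circumference $B$. Simulate an optimal policy for $B$, laying its accepted costs end to end around the circle, and keep only the items whose intervals miss the arc. This spends at most $(1-\eta)B$ and loses each accepted item with probability at most $\gamma+\eta$. Our policy thus earns at least a fraction $(1-\gamma-\eta)/(1+\eta)\ge1-\gamma-\varepsilon$ of $\mathrm{OPT}$.

For the hardness, take the instance from the proof of Theorem 1. Add $q=\lceil1/\gamma\rceil$ deterministic *fillers*, each of cost $B$ and value $4/\zeta$, and raise the budget to $(q+1)B$. All costs are now at most $\gamma$ times the budget. We claim that the new optimum is $4q/\zeta+\mathrm{OPT}$. Accepting the fillers first attains this value.

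Conversely, simulate any policy for the new instance on the old one, accepting the same original items for as long as they fit in $B$. In a run that accepts all fillers, the simulation keeps all of these items. A run that omits $j\ge1$ fillers accepts at most $2j+1$ heavy states, since each costs more than $B/2$. Its light states are worth at most $n\le1/\zeta$. Its original items are therefore worth at most $(2j+2)/\zeta\le4j/\zeta$, so the whole run earns at most $4q/\zeta$. In both cases the run earns at most $4q/\zeta$ more than the simulation, which proves the claim.

Since $1/\zeta=O(K)$, the new optimum is $O(K/\gamma)$. A $(1-\varepsilon_2\gamma)$-approximation of it determines $\mathrm{OPT}$ within $O(\varepsilon_2K)$. For small enough $\varepsilon_2$, this error is at most $58d\,\varepsilon_0K$, and the proof of Theorem 1 applies. $\square$

## 6. Conclusion

We have shown that, with state-dependent costs and rejections, choosing the probing order is intractable even for linear utilities and a single budget. Prescribing the order or relaxing the budget restores an approximation scheme. The constant $\varepsilon_0$ is very small, and the best ratio achievable in polynomial time remains open. Our reduction also relies on rejections, because a shared item that misses its home slot must be discarded. It therefore does not settle the approximability of correlated stochastic knapsack without rejections (Gupta et al. 2011).
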